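# Shearlet tree approximation by integration along the edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider bivariate functions that are $C^2$ apart from a jump across a closed $C^2$ curve of bounded curvature and length. A theorem of Grohs says that such cartoon images can be approximated in $L_2$, with error $O(n^{-1+\varepsilon})$, by $n$ elements of a band-limited shearlet Parseval frame whose indices form a tree. We give a short proof that assumes no earlier estimate for shearlet coefficients. It rests on Green's formula and one explicit approximate primitive along the edge. The argument also covers frames with compactly supported $C^4$ generators having three vanishing moments, with synthesis by the dual frame.

**Contents**

1. Introduction (1.1 Outline, 1.2 Notation)
2. Preliminaries (2.1 Cartoon Images, 2.2 Shearlets)
3. The Optimality Result (3.1 Other Shearlet Systems)

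## 1 Introduction

Piecewise smooth functions with curved discontinuities are a standard model for images. Candès and Donoho [1] discovered that $n$ curvelets approximate them with error $n^{-1}$ up to logarithms, and Guo and Labate [5] obtained the same rate for shearlets. For coding one also wants the retained indices to form a tree, as in the wavelet theory of [2]. Grohs [3, Theorem 4] showed that shearlets achieve the rate $n^{-1+\varepsilon}$ under this constraint.

The hard part of that theorem is the estimate of the coefficients at one scale, which [3] imports from [5]. The proofs in [1, 5] cut the image into dyadic pieces with a smooth partition of unity and study the Fourier transform of each edge fragment through the Radon transform. The most elementary proof known to us is that of Kutyniok and Lim [10], which requires compactly supported generators. It also works square by square, writes the edge locally as a graph, and treats several positions of that graph separately. Almost orthogonality transfers such results between systems [3, 4], but needs one of them as input.

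The purpose of this paper is to prove Grohs's theorem directly. Green's formula splits a coefficient into an integral over the whole edge and an area integral. The first is estimated by exhibiting an approximate primitive, and the resulting bound is summed over all positions and shears under the integral sign. The second is controlled by the frame property. There is no partition of the image or of the edge, no local graph representation, no Radon transform and no Lorentz space.

Several ingredients have precedents.

- Passing to a boundary integral is classical for Fourier transforms of indicator functions [8]. It is used for edge detection with the continuous shearlet transform in [6].
- The exponent $2/3$ comes from the same balance as in [10, (4) and (7)]: a shear that misses the tangent by $m$ steps produces, locally, about $m$ coefficients of relative size $m^{-3}$.
- The first step of Lemma 4 is an inequality of Plancherel–Pólya type, and Lemma 5 is the usual treatment of a smooth part (compare [10, Proposition 2.1]).
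- The passage from coefficients to trees follows [2, 3].

What we believe to be new is the global edge estimate in Lemmas 3 and 4.

### 1.1 Outline

Section 2 fixes the image class and the frame. Section 3 contains the complete proof of the main result, Theorem 1. Section 3.1, which is not needed for that proof, extends it to other shearlet systems.

### 1.2 Notation

We write $X\lesssim Y$ if $X\le CY$, where $C$ depends only on the shearlet system and the parameter $\nu$ below. We put $\langle y\rangle:=(1+|y|^2)^{1/2}$ and $\hat f(\xi):=\int f(x)e^{-2\pi i x\cdot\xi}dx$. Subscripts on $\Psi$ denote partial derivatives, so that $\Psi_{12}=\partial_1\partial_2\Psi$.

## 2 Preliminaries

### 2.1 Cartoon Images

As in [3], the class $\mathcal F=\mathcal F(\nu)$ consists of the functions
$$f=f_0+f_1\chi_B,\qquad \operatorname{supp}f_i\subset[0,1]^2,\qquad \|f_i\|_{C^2}\le1 .$$
Here $B\subset[0,1]^2$ is bounded by a simple closed $C^2$ curve of curvature at most $\nu$. It is also star-shaped, with a radius function satisfying $|\rho|<1$ and $|\rho''|\le\nu$. The curvature bound is part of the definition in [3], and we use it. It follows, with another constant, from the conditions on $\rho$ if $\rho$ is bounded away from zero.

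Let $L$ be the length of $\partial B$ and let $\gamma$ be its counterclockwise parametrization by arc length. All we need about the edge is
$$|\gamma'|=1,\qquad|\gamma''|\le\nu,\qquad 1/\nu\le L\lesssim1. \tag{1}$$
The lower bound on $L$ holds because the unit vector $\gamma'$ has mean zero and is $\nu$-Lipschitz. The upper bound follows from $L\le\int_0^{2\pi}(|\rho|+|\rho'|)$, since $\rho'$ has a zero and hence $|\rho'|\le2\pi\nu$. Star-shapedness plays no further role.

### 2.2 Shearlets

Let $S(x_1,x_2):=(x_2,x_1)$ and
$$M_{j,l,0}:=\begin{pmatrix}4^j&2^jl\\0&2^j\end{pmatrix},\qquad M_{j,l,1}:=SM_{j,l,0}S .$$
These are the matrices $B_d^lA_d^j$ of [3]. The index set $\Lambda$ is the disjoint union of $\Lambda_{-1}:=\mathbb Z^2$ and
$$\Lambda_j:=\{(j,l,k,d):-2^j\le l<2^j,\ k\in\mathbb Z^2,\ d=0,1\},\qquad j\ge0 .$$
We write $|\lambda|=j$ for $\lambda\in\Lambda_j$. The system $\Sigma=(\sigma_\lambda)_{\lambda\in\Lambda}$ is given by
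$$\sigma_k:=\varphi(\cdot-k),\qquad \sigma_{(j,l,k,d)}:=2^{3j/2}\psi^{(d)}(M_{j,l,d}\,\cdot-k).$$

Following [3], we take $\Sigma$ to be a Parseval frame for $L_2(\mathbb R^2)$ with the band-limited generators of [5]. We use only that $\varphi,\psi^{(0)},\psi^{(1)}$ are Schwartz functions and that $\hat\psi^{(d)}$ vanishes on a strip $|\xi_{1+d}|<c_0$. Concrete constructions modify the elements along the frequency diagonals. This is left out in [3], and we deal with it in Section 3.1.

Each index in $\Lambda_j$, $j\ge0$, has one *parent* in $\Lambda_{j-1}$. The rule in [3, Definition 2] is one choice, and any other will do. A set $\mathcal T\subset\Lambda$ is a *tree* if it contains the parents of its elements.

## 3 The Optimality Result

The error of best tree approximation is
$$t_n(f):=\inf\Big\{\Big\|f-\sum_{\lambda\in\mathcal T}b_\lambda\sigma_\lambda\Big\|_2:\ \mathcal T\text{ a tree},\ |\mathcal T|\le n,\ b_\lambda\in\mathbb C\Big\}.$$

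**Theorem 1** ([3, Theorem 4]). *Let $\mathcal F$ and $\Sigma$ be as in Section 2. For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that*
$$\sup_{f\in\mathcal F}t_n(f)\le C_\varepsilon\, n^{-1+\varepsilon}\qquad\text{for all }n\ge1 .$$

Throughout, $2/3<p\le1$ and $\delta:=\tfrac32p-1>0$. Implicit constants do not depend on $p$. The theorem will follow quickly from the next estimate.

**Proposition 2.** *For all $f\in\mathcal F$ and $j\ge-1$,*
$$\sum_{\lambda\in\Lambda_j}|\langle f,\sigma_\lambda\rangle|^p\lesssim\delta^{-1}2^{-\delta j}.$$

The case $j=-1$ is clear, since $|\langle f,\sigma_k\rangle|\lesssim\langle k\rangle^{-4}$ and $4p>8/3$. Exchanging the two coordinates turns $d=1$ into $d=0$. We therefore fix $j\ge0$ and consider $\lambda=(j,l,k,0)$ with $|l|\le2^j$, writing $M:=M_{j,l,0}$.

Because $\hat\psi^{(0)}$ vanishes near $\xi_1=0$, there is a Schwartz function $\Psi$ with $\partial_1^3\Psi=\overline{\psi^{(0)}}$. The function
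$$U(x):=2^{3j/2}\,16^{-j}\,\Psi_1(Mx-k)$$
satisfies $\partial_1^2U=\overline{\sigma_\lambda}$. Green's formula gives
$$\langle f,\sigma_\lambda\rangle=\underbrace{\int_{\partial B}(f_1\,\partial_1U-U\,\partial_1f_1)\,dx_2}_{=:e_\lambda}+\underbrace{\int_{\mathbb R^2}hU\,dx}_{=:r_\lambda},\qquad h:=\partial_1^2f_0+\chi_B\,\partial_1^2f_1 . \tag{2}$$
Note that $|h|\le2$ and that $h$ is supported in $[0,1]^2$.

To study $e_\lambda$ we view the edge in the coordinates of the shearlet. Let
$$z(s):=M\gamma(2^{-j}s),\qquad (m,v):=z',\qquad w:=\langle m\rangle ,$$
and let $\oint$ denote integration in $s$ over one period, which has length $2^jL$. With $\gamma'$ evaluated at $2^{-j}s$,
$$m=2^j\gamma_1'+l\gamma_2',\qquad v=\gamma_2' .$$
Hence (1) and $|l|\le2^j$ give
$$|v|\le1,\qquad |m'|\lesssim1,\qquad |v'|\lesssim2^{-j}\lesssim w^{-1}. \tag{3}$$

**Lemma 3.** *We have*
$$|e_\lambda|\lesssim2^{-3j/2}\oint w^{-2}\langle z-k\rangle^{-4}\,ds .$$

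*Proof.* Evaluate $f_1$ and $\partial_1f_1$ at $\gamma(2^{-j}s)$, and all derivatives of $\Psi$ at $z(s)-k$. Since $dx_2=2^{-j}v\,ds$,
$$e_\lambda=2^{-3j/2}\oint\big(a\,\Psi_{11}-4^{-j}v\,\partial_1f_1\,\Psi_1\big)\,ds,\qquad a:=vf_1 .$$
The second term obeys the claimed bound because $4^{-j}\lesssim w^{-2}$.

For the first term put $q:=m/w^2$. By (3),
$$|a|\le1,\qquad|a'|\lesssim w^{-1},\qquad|q|\le w^{-1},\qquad|q'|\lesssim w^{-2},\qquad1-qm=w^{-2}.$$
Consider the periodic $C^1$ function
$$P:=aq\,\Psi_1-aq^2v\,\Psi_2 .$$
The chain rule $\frac{d}{ds}\Psi_i=m\Psi_{i1}+v\Psi_{i2}$ yields
$$a\Psi_{11}-P'=aw^{-2}\,\Psi_{11}-aqvw^{-2}\,\Psi_{12}+aq^2v^2\,\Psi_{22}-(aq)'\,\Psi_1+(aq^2v)'\,\Psi_2 .$$
Each of the five coefficients on the right is $O(w^{-2})$, and each derivative of $\Psi$ is $O(\langle z-k\rangle^{-4})$. As $\oint P'\,ds=0$, the lemma follows. $\square$

**Lemma 4.** *We have $\sum_{l,k}|e_\lambda|^p\lesssim\delta^{-1}2^{-\delta j}$.*

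*Proof.* We first move the exponent $p$ inside the integral. Put $H:=w^{-3}\langle z-k\rangle^{-4}$, so that the integral in Lemma 3 is $I:=\oint wH\,ds$. From $|w'|\lesssim1$ and $|z'|\le w$ we get $|H'|\lesssim wH$. The period is at least $1/\nu$, so
$$\max H\le\nu\oint H\,ds+\oint|H'|\,ds\lesssim I .$$
Thus $I\le(\max H)^{1-p}\oint wH^p\,ds\lesssim I^{1-p}\oint wH^p\,ds$, which means
$$I^p\lesssim\oint w^{-1-2\delta}\langle z-k\rangle^{-4p}\,ds. \tag{4}$$

Now fix $s$ and sum the integrand. The sum of $\langle z-k\rangle^{-4p}$ over $k$ is $O(1)$. Moreover,
$$\sum_{|l|\le2^j}w^{-1-2\delta}=\sum_{|l|\le2^j}\langle2^j\gamma_1'+l\gamma_2'\rangle^{-1-2\delta}\lesssim\delta^{-1}.$$
Indeed, if $|\gamma_2'|\ge1/2$, we are summing over an arithmetic progression of step at least $1/2$. Otherwise $|\gamma_1'|\ge\sqrt3/2$, and each of the $2^{j+1}+1$ terms is at most $3\cdot2^{-j}$.

Integrating over the period, we obtain from Lemma 3 and (4)
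$$\sum_{l,k}|e_\lambda|^p\lesssim2^{-3jp/2}\cdot2^jL\cdot\delta^{-1}\lesssim\delta^{-1}2^{-\delta j}.\qquad\square$$

**Lemma 5.** *We have $\sum_{l,k}|r_\lambda|^p\lesssim16^{-\delta j}$.*

*Proof.* Define $g$ by $\hat g:=(2\pi i\xi_1)^{-2}\hat h\,\chi_{\{|\xi_1|\ge c_04^j\}}$. Since $\hat\sigma_\lambda$ vanishes for $|\xi_1|<c_04^j$, we have $r_\lambda=\langle g,\sigma_\lambda\rangle$. The frame property gives
$$\sum_{l,k}|r_\lambda|^2\le\|g\|_2^2\lesssim16^{-2j}. \tag{5}$$

We have $\|M^{-1}\|\lesssim2^{-j}$. For each $l$ the centres $x_\lambda:=M^{-1}k$ therefore form a lattice whose cells have bounded diameter and area $8^{-j}$. Comparison with an integral shows that
$$\sum_{l,k}\langle x_\lambda\rangle^{-4p}\lesssim2^j8^j=16^j. \tag{6}$$
In particular, only $O(16^j)$ indices have $|x_\lambda|\le3$. By Hölder's inequality and (5), they contribute
$$\lesssim16^{j(1-p/2)}\,16^{-jp}=16^{-\delta j}.$$

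If $|x_\lambda|>3$, then $|Mx-k|=|M(x-x_\lambda)|\gtrsim2^j\langle x_\lambda\rangle$ for all $x\in[0,1]^2$. Hence
$$|r_\lambda|\lesssim2^{3j/2}16^{-j}2^{-4j}\langle x_\lambda\rangle^{-4}\le2^{-6j}\langle x_\lambda\rangle^{-4}.$$
By (6), these indices contribute $\lesssim2^{-6jp}16^j=16^{-\delta j}$. $\square$

Proposition 2 follows from (2), Lemmas 4 and 5, and the inequality $|e+r|^p\le|e|^p+|r|^p$.

*Proof of Theorem 1.* Let $0\ne f\in\mathcal F$ and $c_\lambda:=\langle f,\sigma_\lambda\rangle$. By Proposition 2,
$$K:=\sum_{\lambda\in\Lambda}(|\lambda|+2)\,|c_\lambda|^p\lesssim\delta^{-1}\sum_{j\ge-1}(j+2)2^{-\delta j}\lesssim\delta^{-3}.$$
Put $\eta:=(K/n)^{1/p}$, and let $\mathcal T$ consist of the indices with $|c_\lambda|>\eta$ together with all their ancestors. This is a tree. An index $\lambda$ has $|\lambda|+1$ ancestors, so $|\mathcal T|\le K\eta^{-p}=n$. Since $\Sigma$ is a Parseval frame,
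$$\Big\|f-\sum_{\lambda\in\mathcal T}c_\lambda\sigma_\lambda\Big\|_2^2\le\sum_{\lambda\notin\mathcal T}|c_\lambda|^2\le\eta^{2-p}K=K^{2/p}n^{1-2/p}.$$
As $\frac32-\frac32\delta\le\frac1p\le\frac32$, we conclude that
$$t_n(f)\lesssim\delta^{-9/2}\,n^{-1+3\delta/2}. \tag{7}$$
Choose $p$ so that $\delta=\min(1/2,\,2\varepsilon/3)$. $\square$

Taking $\delta=1/\log n$ in (7) gives $t_n(f)\lesssim n^{-1}(\log n)^{9/2}$ for $n\ge8$. We have not tried to optimize this power. For unconstrained approximation, [5] has the power $3/2$.

### 3.1 Other Shearlet Systems

Band limitation was used only to construct $\Psi$ and to prove (5). Both uses are easy to replace. Consider systems
$$\sigma_k=\varphi(\cdot-k),\qquad\sigma_{(j,l,k,d)}=2^{3j/2}\psi^{j,l,d}(M_{j,l,d}\,\cdot-k),\qquad|l|\le2^j .$$
The generator may now depend on $(j,l,d)$. So may the lattice through which $k$ runs, provided that only finitely many lattices occur. As before, each index of scale $j\ge0$ has a parent of scale $j-1$.

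**Theorem 6.** *Suppose that $|\varphi(y)|\lesssim\langle y\rangle^{-4}$ and $\overline{\psi^{j,l,d}}=\partial_{1+d}^3\Psi^{j,l,d}$, where $\Psi^{j,l,d}\in C^4$ and, uniformly in $(j,l,d)$,*
$$|D^\alpha\Psi^{j,l,d}(y)|\lesssim\langle y\rangle^{-4}\qquad\text{for }|\alpha|\le4 .$$
*Then Proposition 2 holds. Suppose in addition that $(\tilde\sigma_\lambda)$ is a Bessel sequence and that $f=\sum_\lambda\langle f,\sigma_\lambda\rangle\tilde\sigma_\lambda$ for all $f\in\mathcal F$. Then Theorem 1 holds for tree approximation by the $\tilde\sigma_\lambda$.*

*Proof.* The choice of lattice affects only the constants in the sums over $k$, and the Bessel bound replaces the Parseval property in the proof of Theorem 1. It remains to prove $\sum_{l,k}|r_\lambda|^2\lesssim16^{-2j}$.

Put $\theta:=\overline{\Psi_1}$ and $\tilde h:=2^{-3j/2}h\circ M^{-1}$, so that $16^jr_\lambda=\langle\tilde h,\theta(\cdot-k)\rangle$. The hypothesis gives $|\hat\theta(\zeta)|\lesssim|\zeta_1|\langle\zeta\rangle^{-4}$, so $|\hat\theta|$ has a bounded periodization over the dual lattice. Parseval's identity for Fourier series and the Cauchy–Schwarz inequality then show that
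$$\sum_k|16^jr_\lambda|^2\lesssim\int|\hat{\tilde h}|^2\,|\hat\theta|\,d\zeta=\int|\hat h(\xi)|^2\,|\hat\theta(M^{-T}\xi)|\,d\xi .$$
Here $M^{-T}\xi=(u,\,2^{-j}\xi_2-lu)$ with $u:=4^{-j}\xi_1$. For $u\ne0$,
$$\sum_l|\hat\theta(M^{-T}\xi)|\lesssim\frac{|u|}{\langle u\rangle^2}\sum_{l\in\mathbb Z}\langle2^{-j}\xi_2-lu\rangle^{-2}\lesssim\frac{|u|}{\langle u\rangle^2}\Big(1+\frac1{|u|}\Big)\lesssim1 .$$
Since $\|h\|_2\le2$, the claim follows. $\square$

**Example 7** (compact support). Let $\Sigma$ be a frame with compactly supported $C^4$ generators, and let $(\tilde\sigma_\lambda)$ be its canonical dual. Assume that $\int\psi^{(d)}(y)\,y_{1+d}^i\,dy_{1+d}\equiv0$ for $i=0,1,2$. Three integrations in $y_{1+d}$ produce a compactly supported $\Psi$, so Theorem 6 applies. Such frames are constructed in [9]. This recovers [3, Theorem 20], on which the coding scheme of that paper is based.

**Example 8** (the frequency diagonals). The smooth Parseval frames of [7] glue the two cones together along the diagonals. Their rescaled generators have uniformly smooth Fourier transforms, supported in a fixed compact set away from the axis $\xi_{1+d}=0$. Theorem 6 therefore applies with $\tilde\sigma_\lambda=\sigma_\lambda$.

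Alternatively, one can start from generators as in Section 2.2 with $\operatorname{supp}\hat\psi^{(d)}\subset[-\frac12,\frac12]^2$, and obtain a Parseval frame $(\tilde\sigma_\lambda)$ by cutting $\hat\sigma_\lambda$ off to its cone $D_d$. For fixed $(j,l,d)$, the two operators
$$f\mapsto\sum_k\langle f,\tilde\sigma_\lambda\rangle\tilde\sigma_\lambda\qquad\text{and}\qquad f\mapsto\sum_k\langle f,\sigma_\lambda\rangle\tilde\sigma_\lambda$$
are then the same Fourier multiplier, namely $\chi_{D_d}(\xi)\,|\hat\psi^{(d)}(M_{j,l,d}^{-T}\xi)|^2$. Hence $f=\sum_\lambda\langle f,\sigma_\lambda\rangle\tilde\sigma_\lambda$, and Theorem 6 gives the rate $n^{-1+\varepsilon}$ for the truncated frame as well.

## References

[1] E. Candès and D. Donoho. New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. *Comm. Pure Appl. Math.*, 57:219–266, 2004.

[2] A. Cohen, W. Dahmen, I. Daubechies, and R. DeVore. Tree approximation and optimal encoding. *Appl. Comput. Harmon. Anal.*, 11:192–226, 2001.

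[3] P. Grohs. Tree approximation with anisotropic decompositions. Research Report 2010-44, Seminar für Angewandte Mathematik, ETH Zürich, 2010.

[4] P. Grohs and G. Kutyniok. Parabolic molecules. *Found. Comput. Math.*, 14:299–337, 2014.

[5] K. Guo and D. Labate. Optimally sparse multidimensional representation using shearlets. *SIAM J. Math. Anal.*, 39:298–318, 2007.

[6] K. Guo and D. Labate. Characterization and analysis of edges using the continuous shearlet transform. *SIAM J. Imaging Sci.*, 2:959–986, 2009.

[7] K. Guo and D. Labate. The construction of smooth Parseval frames of shearlets. *Math. Model. Nat. Phenom.*, 8:82–105, 2013.

[8] C. Herz. Fourier transforms related to convex sets. *Ann. of Math.*, 75:81–92, 1962.

[9] P. Kittipoom, G. Kutyniok, and W.-Q Lim. Construction of compactly supported shearlet frames. *Constr. Approx.*, 35:21–72, 2012.

[10] G. Kutyniok and W.-Q Lim. Compactly supported shearlets are optimally sparse. *J. Approx. Theory*, 163:1564–1589, 2011. Numbering as in arXiv:1002.2661.
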